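# The Least Dissipation of a Diffusion Sampler: Sharp Bounds from the Loss Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

The loss floor of denoising score matching is an integrated Fisher–Rao trace that no noise schedule can change. It also equals the total relative entropy between the successive endpoint posteriors visited by the reverse diffusion. Many other samplers pass through the same noisy marginals. We determine how far they can reduce this total, which we call their dissipation.

We prove a lower bound for every sampler, every step size and every data law of finite variance. The bound is itself a loss floor, with an explicit weighting. For every number of steps, the probability-flow ODE on a grid computed from the floor is within a factor of two of the bound. This factor cannot be improved: data laws with arbitrarily close information spectra can have least dissipations in a ratio arbitrarily close to two. For bounded data the ODE is exactly optimal in the continuum limit. It minimizes the Fisher–Rao action among marginal-preserving flows, and the minimum is the loss floor up to a boundary term.

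Finally, we show that equal-information schedules can dissipate arbitrarily more than the best schedules, and that for masked diffusion no sampler goes below the floor at all.

## 1 Introduction

Diffusion models [1, 2] generate data by undoing a Gaussian corruption. After division by the noise level, the corruption of a clean sample $y$ is $x_r=ry+z$, where $z$ is standard Gaussian and $\lambda=r^2$ is the signal-to-noise ratio (SNR). Training uses one noise level at a time, so it does not specify how a sampler should couple different levels. The reverse diffusion and the probability-flow ODE [2, 3] are two such couplings.

Raju and Zhang [4] identified the irreducible part of the training loss with the integrated Fisher–Rao trace of the endpoint posteriors $p_{x,r}=\operatorname{Law}(y\mid x_r=x)$. By the I–MMSE relation [5], this floor between levels $a$ and $b$ is

$$F(a,b)=I(y;x_b)-I(y;x_a)=\int_a^b r\,M(r)\,dr, \tag{1.1}$$

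where $M$ is the minimum mean-square error. They conclude that a schedule can redistribute the floor but cannot change it, and they liken the floor to an entropy production. They also observe that the sampler's path through the posterior family involves higher cumulants than the floor does. This leaves open how much the floor says about that path.

We answer this question for the cost that the floor itself measures. For a sampler visiting states $X_k$ at levels $r_k$, define the *dissipation*

$$\sum_{k=0}^{N-1}\mathbb E\,D_{\rm KL}\big(p_{X_{k+1},r_{k+1}}\,\big\|\,p_{X_k,r_k}\big). \tag{1.2}$$

Each term is the extra cross-entropy paid for reusing the previous step's posterior. The sum is a discrete Fisher–Rao action in the latent spacetime of Karczewski et al. [6]. It is also the mean work dissipated when a system in equilibrium at the posterior is driven back along the path in sudden steps, relaxing after each [7, 8]. For the reverse diffusion, (1.2) equals the floor on every grid. We ask how small it can be made.

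Our main result is that every coupling of the noisy marginals at levels $a<b$ satisfies

$$\mathbb E\,D_{\rm KL}\big(p_{X_b,b}\,\|\,p_{X_a,a}\big)\;\ge\;\int_a^b (r-a)\,M(r)\,dr. \tag{1.3}$$

The right side is the floor (1.1) with the loss weighting $1-a/r$. Let $Q_N$ be the least sum of these weighted floors over $N$-step grids, and let $\mathcal D_N$ be the least dissipation of any $N$-step sampler. We show that

$$Q_N\;\le\;\mathcal D_N\;\le\;2Q_N \tag{1.4}$$

for every $N$, in every dimension, and for all data of finite variance. The probability-flow ODE achieves the upper bound. Both constants are sharp, even among data laws whose floors nearly agree under every weighting.

For fixed bounded data and small steps we find the exact answer. Write $\tau=\log\lambda$, and let $S=\lambda M$ be the information spectrum of [4]. Among all flows with the correct marginals,

$$\min\;\mathbb E\int \big(\text{Fisher–Rao speed}\big)^2\,d\tau\;=\;F(a,b)-\tfrac14\big(S_b-S_a\big), \tag{1.5}$$

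and the probability-flow ODE is the minimizer. The ODE is known not to be optimal for Euclidean transport in general [9], but it is optimal in the geometry of the loss floor.

Section 2 reduces dissipation to a correlation. Section 3 proves (1.3) and (1.4) and states their sharpness. Section 4 treats the continuum limit, Section 5 draws consequences for schedules, and Section 6 discusses prior work, masked diffusion and limitations. The longer proofs are in the appendices.

## 2 From the Loss Floor to Dissipation

This section fixes notation, defines the class of samplers, and computes the dissipation of the two standard ones.

### 2.1 The conditional endpoint family

Let $y\sim\mu$ be a non-constant random vector in $\mathbb R^d$ with $V=\mathbb E|y|^2<\infty$. Let $\gamma$ be the standard Gaussian law and $P_r$ the law of $x_r$. The posteriors form the exponential family

$$\frac{dp_{x,r}}{d\mu}(y)=\exp\Big(r\,x\cdot y-\frac{r^2}{2}|y|^2-\Lambda_r(x)\Big). \tag{2.1}$$

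The normalizer $\Lambda_r(x)$ lies between $r\,x\cdot\mathbb Ey-r^2V/2$ and $|x|^2/2$, so it is $P_r$-integrable.

Write $m(x,r)$ and $\Sigma(x,r)$ for the posterior mean and covariance. The function $M(r)=\mathbb E\operatorname{tr}\Sigma(x_r,r)$ is continuous, positive and nonincreasing. With $I(r)=I(y;x_r)$ and $h$ the differential entropy, we use the standard identities [5]

$$I(r)=h(P_r)-h(\gamma)=\int_0^r sM(s)\,ds, \tag{2.2}$$

$$\mathbb E[x_r\cdot m(x_r,r)]=rV,\qquad \mathbb E|m(x_r,r)|^2=V-M(r). \tag{2.3}$$

We write $S_r=r^2M(r)$. A prime on $S$ denotes $d/d\tau$, and a prime on $M$ denotes $d/dr$.

### 2.2 Samplers

Fix a final level $R>0$. An *$N$-step sampler* is a deterministic grid $0=r_0\le\dots\le r_N=R$ together with jointly distributed random vectors $X_k\sim P_{r_k}$. It need not be Markov or computable, and it may depend on $\mu$ in any way.

Let $D_*(a,b)$ be the infimum of $\mathbb E\,D_{\rm KL}(p_{x,b}\|p_{\xi,a})$ over couplings of $\xi\sim P_a$ and $x\sim P_b$. Couplings of consecutive levels can be glued, so

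$$\mathcal D_N=\inf_{\rm grids}\sum_k D_*(r_k,r_{k+1}).$$

**Lemma 2.1 (Dissipation as a correlation).** For any coupling of $\xi\sim P_a$ and $x\sim P_b$,

$$\mathbb E\,D_{\rm KL}(p_{x,b}\|p_{\xi,a})=F(a,b)-a\big(\mathbb E[\xi\cdot m(x,b)]-aV\big). \tag{2.4}$$

*Proof.* Given $(\xi,x)$, draw $y$ from $p_{x,b}$. Then $y\sim\mu$, and the left side equals

$$I(b)-\mathbb E\log\frac{dp_{\xi,a}}{d\mu}(y).$$

By (2.1), the last expectation depends on the joint law of $(\xi,y)$ only through the term $a\,\mathbb E[\xi\cdot y]=a\,\mathbb E[\xi\cdot m(x,b)]$. For the pair $(x_a,y)$, that term is $a^2V$ and the expectation is $I(a)$. Subtracting gives (2.4). ∎

### 2.3 The reverse diffusion and the probability flow

Under the reverse diffusion, $\xi=\frac ab x+\sqrt{1-a^2/b^2}\,z'$ with $z'$ independent of $x$. By (2.3), the bracket in (2.4) vanishes. This sampler therefore dissipates exactly the floor on every grid. This is an instance of the identity between dissipation and lost information in [8].

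The probability flow is $dX_r/dr=m(X_r,r)$. For $r>0$ the field $m$ is smooth, $\mathbb E|m|\le\sqrt V$, and $P_r$ solves the continuity equation with velocity $m$. Hence, for $a>0$, the solution started from $P_a$ exists almost surely and has law $P_r$ [10, Prop. 8.1.8]. Write $m_r=m(X_r,r)$, and let $D_{\rm flow}(a,b)$ be the dissipation of this coupling. When $a=0$ every coupling dissipates $I(b)$, and we set $D_{\rm flow}(0,b)=I(b)$.

**Lemma 2.2 (Dissipation of the flow).** We have

$$D_{\rm flow}(a,b)=\int_a^b(r-a)M(r)\,dr+a\int_a^b\mathbb E\big[m_r\cdot(m_b-m_r)\big]\,dr, \tag{2.5}$$

where

$$2\,\mathbb E\big[m_r\cdot(m_b-m_r)\big]=M(r)-M(b)-\mathbb E|m_b-m_r|^2. \tag{2.6}$$

*Proof.* Since $X_a=X_b-\int_a^b m_r\,dr$, Eq. (2.3) gives

$$\mathbb E[X_a\cdot m_b]-aV=\int_a^b\big(V-\mathbb E[m_r\cdot m_b]\big)\,dr=\int_a^b\big(M(r)-\mathbb E[m_r\cdot(m_b-m_r)]\big)\,dr.$$

Inserting this in (2.4) proves (2.5). Expanding $|m_b-m_r|^2$ and using (2.3) proves (2.6). ∎

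## 3 The Least Dissipation of a Sampler

By Lemma 2.1, a sampler goes below the floor by correlating its current state with its next posterior mean. We now bound this correlation.

### 3.1 A transport inequality

For laws with finite second moments, let $C(\nu,\nu')$ be the largest value of $\mathbb E[U\cdot U']$ over couplings of $U\sim\nu$ and $U'\sim\nu'$. Thus

$$W_2^2(\nu,\nu')=\mathbb E|U|^2+\mathbb E|U'|^2-2C(\nu,\nu').$$

Let $\mu_\sigma$ be the law of $y+\sigma z$. We use two published results, in which $\nu$ has finite second moment and finite entropy.

**(T)** Talagrand's inequality [11]: $W_2^2(\nu,\gamma)\le 2D_{\rm KL}(\nu\|\gamma)$. Equivalently, $C(\nu,\gamma)\ge d+h(\nu)-h(\gamma)$.

**(E)** The evolution variational inequality of the heat flow [10, Ch. 11]: the map $\sigma\mapsto W_2^2(\mu_\sigma,\nu)$ is locally absolutely continuous on $(0,\infty)$, and for almost every $\sigma$,

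$$\frac{d}{d\sigma}W_2^2(\mu_\sigma,\nu)\le 2\sigma\big(h(\mu_\sigma)-h(\nu)\big).$$

**Lemma 3.1 (Correlation under an information constraint).** Let $0<a<b$. If $\xi\sim P_a$, $y\sim\mu$ and $I(\xi;y)\le I(b)$, then

$$\mathbb E[\xi\cdot y]\le aV+\int_a^b e^{-F(a,r)/d}\,M(r)\,dr. \tag{3.1}$$

*Proof.* Put $c(\sigma)=C(\mu_\sigma,P_a)$. We bound $c(1/b)$ from both sides.

*From below.* Applying (T) to the dilation of $\nu$ with entropy $h(\gamma)$ gives

$$C(\nu,\gamma)\ge d\,e^{(h(\nu)-h(\gamma))/d}.$$

Let $\nu_y$ be the conditional law of $\xi$ given $y$. By (2.2),

$$\mathbb E\,h(\nu_y)-h(\gamma)=I(a)-I(\xi;y)\ge-F(a,b).$$

Conditionally on $y$, couple $\xi$ optimally with a vector $z\sim\gamma$. The couplings can be chosen measurably in $y$ [12, Cor. 5.22]. The conditional law of $z$ is always $\gamma$, so $z$ is independent of $y$, and $y+z/b$ has law $\mu_{1/b}$. Jensen's inequality now gives

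$$c(1/b)\ge\mathbb E\big[\xi\cdot(y+z/b)\big]\ge\mathbb E[\xi\cdot y]+\frac db\,e^{-F(a,b)/d}. \tag{3.2}$$

*From above.* Apply (E) with $\nu$ the law of $s\xi$, where $s>0$. For $\sigma\in[1/b,1/a]$,

$$W_2^2(\mu_\sigma,\nu)=V+d\sigma^2+s^2\,\mathbb E|\xi|^2-2s\,c(\sigma),$$

$$h(\mu_\sigma)-h(\nu)=d\log\frac\sigma s+F(a,1/\sigma).$$

Hence $c$ is absolutely continuous on this interval, and

$$c'(\sigma)\ge\frac\sigma s\Big(d-d\log\frac\sigma s-F(a,1/\sigma)\Big).$$

For almost every $\sigma$ this holds for all rational $s$, and so for all $s$. Choosing $\sigma/s=e^{-F(a,1/\sigma)/d}$ gives $c'(\sigma)\ge d\,e^{-F(a,1/\sigma)/d}$.

The measure $\mu_{1/a}$ is the law of $\xi/a$, so $c(1/a)=\mathbb E|\xi|^2/a=aV+d/a$. Integrating the bound on $c'$ and substituting $r=1/\sigma$ yields

$$c(1/b)\le aV+\frac da-d\int_a^b e^{-F(a,r)/d}\,\frac{dr}{r^2}. \tag{3.3}$$

*Conclusion.* Set $\Theta(r)=d\,(1-e^{-F(a,r)/d})$, so that $\Theta(a)=0$. Combining (3.2) and (3.3) and integrating by parts,

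$$\mathbb E[\xi\cdot y]-aV\le\frac{\Theta(b)}b+\int_a^b\frac{\Theta(r)}{r^2}\,dr=\int_a^b\frac{\Theta'(r)}r\,dr.$$

Since $\Theta'(r)=e^{-F(a,r)/d}\,rM(r)$, this is (3.1). ∎

### 3.2 The lower bound

**Theorem 3.2 (Every sampler pays a weighted floor).** For all $0\le a<b$,

$$D_*(a,b)\;\ge\;\int_a^b\Big(r-a\,e^{-F(a,r)/d}\Big)M(r)\,dr\;\ge\;\int_a^b(r-a)\,M(r)\,dr. \tag{3.4}$$

For $\mu=\gamma$, the first inequality is an equality for all $a,b$, and the probability flow attains it.

*Proof.* If $a=0$, all three quantities equal $I(b)$. Otherwise take any coupling and draw $y$ as in Lemma 2.1. Then $\xi$ and $y$ are conditionally independent given $x$, so $I(\xi;y)\le I(b)$. Inserting (3.1) in (2.4) gives (3.4).

For $\mu=\gamma$ we have $M(r)=d/(1+r^2)$ and $e^{-F(a,r)/d}=\sqrt{(1+a^2)/(1+r^2)}$. The flow is $X_r=\sqrt{1+r^2}\,X_0$, with $m_b=bX_0/\sqrt{1+b^2}$. Both sides of (3.1) then equal $bd\sqrt{(1+a^2)/(1+b^2)}$. ∎

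### 3.3 The probability flow is within a factor of two

Define

$$Q_N=\min_{0=r_0\le\dots\le r_N=R}\;\sum_{k=0}^{N-1}\int_{r_k}^{r_{k+1}}(r-r_k)\,M(r)\,dr. \tag{3.5}$$

Both $Q_N$ and its minimizing grids depend on the data only through the information spectrum. On a single step, the second term of (2.5) can be much larger than the first. On a minimizing grid, however, these terms can be summed by parts.

**Theorem 3.3 (The floor determines the least dissipation).** For every $N\ge1$,

$$Q_N\le\mathcal D_N\le 2Q_N\le\frac1N\Big(\int_0^R\sqrt{M(r)}\,dr\Big)^2.$$

On any grid minimizing (3.5), the probability flow dissipates at most $2Q_N$.

*Proof.* The first inequality is Theorem 3.2.

A minimizing grid exists by compactness. Its points are distinct, because splitting an interval strictly lowers the sum. Write $\Delta_k=r_{k+1}-r_k$. Stationarity in $r_k$ gives

$$\int_{r_k}^{r_{k+1}}M(r)\,dr=\Delta_{k-1}M(r_k),\qquad 1\le k\le N-1.$$

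By Lemma 2.2 and $r_0=0$, the flow on this grid exceeds $Q_N$ by at most

$$\begin{aligned}
\frac12\sum_{k=0}^{N-1}r_k\Big(\int_{r_k}^{r_{k+1}}M\,dr-\Delta_kM(r_{k+1})\Big)
&=\frac12\sum_{k=1}^{N-1}r_k\Delta_{k-1}M(r_k)-\frac12\sum_{k=1}^{N}r_{k-1}\Delta_{k-1}M(r_k)\\
&\le\frac12\sum_{k=1}^{N}\Delta_{k-1}^2M(r_k).
\end{aligned}$$

This is at most $Q_N$, because $M$ is nonincreasing.

Monotonicity also gives $(r-a)\sqrt{M(r)}\le\int_a^r\sqrt M$, and hence

$$\int_a^b(r-a)M\,dr\le\frac12\Big(\int_a^b\sqrt M\,dr\Big)^2.$$

A grid with equal increments of $\int\sqrt M$ proves the last inequality. ∎

### 3.4 Both constants are sharp

**Theorem 3.4 (Sharpness).**

(i) For every $\mu$ and $R$, there are finitely supported laws $\mu_n$, in growing dimensions, such that $M_n/M\to1$ uniformly on $[0,R]$ and

$$D_{\rm flow}^{\mu_n}(a,b)\to\int_a^b(r-a)M(r)\,dr$$

uniformly in $0\le a\le b\le R$. In particular, $\mathcal D_N(\mu_n)\to Q_N(\mu)$ for every $N$.

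(ii) For $\mu=\mathcal N(0,1)$,

$$\lim_{R\to\infty}\lim_{N\to\infty}\frac{\mathcal D_N}{Q_N}=2.$$

The proof is in Appendix A. The laws in (i) are products of rare two-point variables, each of which is resolved abruptly at one noise level.

Part (i) shows that the dimension-free bound (1.3) is approached near *every* spectrum. Now apply (i) to the Gaussian in (ii). For each $\varepsilon>0$ we obtain $R$, $N$ and two data laws whose spectra agree within a factor $1+\varepsilon$ on $(0,R]$, while their least dissipations differ by a factor of at least $2-\varepsilon$. Padding the Gaussian with zero coordinates places both laws in the same space without changing either quantity.

## 4 The Loss Floor as Least Action

We now fix the data and let the steps shrink. Throughout this section $\mu$ has bounded support. The proofs are in Appendix B.

### 4.1 Optimality of the flow for small steps

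Define

$$e(r)=M(r)-\frac r2M'(r),\qquad\text{so that}\qquad r^2e(r)=2S-S'. \tag{4.1}$$

**Theorem 4.1 (Exact asymptotics).** There is a constant $C$, depending on $\mu$ and $R$, such that for $0\le a\le b\le R$,

$$0\le D_{\rm flow}(a,b)-D_*(a,b)\le C(b-a)^4,$$

$$\big|D_{\rm flow}(a,b)-\tfrac12e(a)(b-a)^2\big|\le C(b-a)^3.$$

Consequently,

$$\lim_{N\to\infty}N\,\mathcal D_N=\frac12\Big(\int_0^R\sqrt{e}\,dr\Big)^2=\frac18\Big(\int_{-\infty}^{2\log R}\sqrt{2S-S'}\,d\tau\Big)^2. \tag{4.2}$$

Thus no coupling, deterministic or random, improves on the flow at second or third order in the step size.

### 4.2 The action identity

Let $0<a<b$. Call a process $(X_r)_{a\le r\le b}$ *admissible* if its paths are absolutely continuous, $\mathbb E\int_a^b|dX_r/dr|^2dr<\infty$, and $X_r\sim P_r$ for every $r$. Its Fisher–Rao action in log-SNR time is

$$\mathcal A(X)=\mathbb E\int\operatorname{Var}_{y\sim p_{X_r,r}}\Big[\frac{d}{d\tau}\log\frac{dp_{X_r,r}}{d\mu}(y)\Big]\,d\tau .$$

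The integrand is the squared speed in the spacetime metric of [6], called the future sector in [4].

**Theorem 4.2 (The floor is the least action).** The mean squared speed of the probability flow is $\frac14(2S-S')$. For every admissible process, with $\beta_r=dX_r/dr-m(X_r,r)$,

$$\mathcal A(X)=F(a,b)-\frac14(S_b-S_a)+\frac12\,\mathbb E\int_a^b r^3\,\beta_r^\top\Sigma(X_r,r)\,\beta_r\,dr. \tag{4.3}$$

The probability flow therefore minimizes $\mathcal A$. It is the only minimizer unless the data lie in an affine hyperplane.

For finitely supported data, $S$ vanishes at both ends of the SNR axis and $F(0,\infty)$ is the Shannon entropy. The least action from pure noise to clean data is then exactly $H(y)$.

## 5 Consequences for Schedules and Samplers

Once the reverse diffusion is replaced by a better coupling, dissipation depends on the grid. The results above identify the best grid and show how much of it can be read from the floor.

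### 5.1 Equal information does not minimize dissipation

The allocation advocated in [4], following [13], places steps in log-SNR with density proportional to $S$. The next result compares it with uniform spacing and with the optimum.

**Proposition 5.1 (Comparison of schedules).** Let the data be bounded. Consider a log-SNR window of length $L$ and floor $F$, at whose two ends $S$ takes the same value. Place $N$ steps at the quantiles of a continuous positive probability density $\rho(\tau)$. The least dissipation on this grid is

$$\frac{1+o(1)}{8N}\int\frac{2S-S'}{\rho}\,d\tau. \tag{5.1}$$

Uniform spacing and equal-information spacing both give $(1+o(1))FL/(2N)$. The optimal density is proportional to $\sqrt{2S-S'}$. For $y$ uniform on $\{\pm1\}$, it gives at most $(\pi+o(1))/N$ on every such window.

*Proof.* Equation (5.1) follows from Theorem 4.1 and Lemma A.1, applied in the variable $\tau$. For the two spacings, substitute $\rho=1/L$ and $\rho=S/(2F)$, and use $\int S'=\int S'/S=0$. Cauchy–Schwarz identifies the optimal density.

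By concavity of the square root,

$$\sqrt{2S-S'}\le\sqrt{2S}-\frac{S'}{2\sqrt{2S}},$$

and the last term integrates to zero. The optimal coefficient of $1/N$ is therefore at most $(\int_0^\infty\sqrt M\,dr)^2$. For uniform signs, $M(r)=e^{-r^2/2}\,\mathbb E\operatorname{sech}(rz)\le e^{-r^2/2}$, so this coefficient is at most $\pi$. ∎

For uniform signs, $S$ vanishes at both ends of the axis, so there are such windows with $L\to\infty$ and $F\to\log2$. The equal-information schedule therefore loses an unbounded factor on a single bit of data.

### 5.2 What higher cumulants can contribute

Put $w=y-m$. At a point $(x,r)$, the squared speed of the probability flow is

$$\frac{r^2}4\operatorname{Var}_{p_{x,r}}\big[(x-rm)\cdot w-r|w|^2\big].$$

This involves the third and fourth posterior cumulants. By Theorem 4.2, its mean is nevertheless a function of the spectrum. A grid of equal root-mean-square arclength can thus be computed from the floor without simulating a trajectory.

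At a finite number of steps, features of the data beyond the spectrum do matter. Theorems 3.3 and 3.4 show that they are worth at most a factor of two, and sometimes nearly that much. This is consistent with (4.2), because the convergence there is not uniform in the data.

## 6 Discussion

The schedule invariance of the floor, read as a dissipation, is a property of the reverse diffusion. Other couplings of the same marginals reduce the total to order $1/N$, and the floor determines the smallest possible value within a sharp constant.

### 6.1 Scope and relation to prior work

The floor, its weighted form and the information spectrum are taken from [4]. The spacetime metric is due to [6], whose authors observed numerically that probability-flow paths resemble geodesics. Theorem 4.2 gives an exact variational property of these paths, with the marginals prescribed instead of the endpoints of each path.

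Biroli and Mézard [14] characterize the reverse-diffusion drift by a different variational principle, whose value is also an entropy difference. The form "squared length over $2N$" in (4.2) is classical in finite-time thermodynamics [7]. What is added here is the optimization over couplings and the evaluation of the length. A square-root entropy law for training-time allocation appears in [15].

The closest predecessor of Lemma 3.1 is [16, Thm. 2.1]. It compares the integrated MMSE with the maximal correlation between the data and a Gaussian, and rare two-point laws serve as extremal examples there too. That comparison contains the dimension-free limiting case $a=0$, $b=\infty$ of (3.1). At $a=0$ the correlation drops out of (2.4), so our application requires the non-Gaussian reference $P_a$. Information-constrained forms of Talagrand's inequality are studied in [17], and the abrupt transition used in Appendix A is the all-or-nothing phenomenon of [18].

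### 6.2 Masked diffusion admits no reduction

In [4], masked diffusion is the discrete counterpart of Gaussian corruption, with floor $H(y)$. For dissipation the two behave differently. Let $y$ be a finite string over a finite alphabet, with each token revealed independently with a probability that increases from $0$ to $1$. Define samplers and dissipation as before.

**Proposition 6.1 (Rigidity of the masked floor).** Every sampler for masked diffusion has dissipation $H(y)$ or $+\infty$.

*Proof.* The posterior at step $k$ is $\mu(\cdot\mid C_k)$, where $C_k$ is the set of strings that agree with the revealed tokens. A step has finite divergence only if $\mu(C_{k+1}\setminus C_k)=0$. In that case its divergence is $\log\mu(C_k)-\log\mu(C_{k+1})$. If the dissipation is finite, the sum therefore telescopes almost surely to $-\log\mu(C_N)$, whose mean is $H(y)$. ∎

### 6.3 Limitations

Dissipation measures the motion of the posterior. Reducing it does not lower the training loss, and our bounds do not concern the endpoint error of a numerical solver. The samplers have exact marginals and use one grid for all seeds, so seed-dependent step placement is not covered. Section 4 assumes bounded data, and nonlinear corruption diffusions are not treated. The examples in Theorem 3.4(i) have growing dimension, which the first inequality in (3.4) shows to be necessary.

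### 6.4 Concluding remarks

For Gaussian corruption, the loss floor is the dissipation of the reverse diffusion and, up to a boundary term, the action of the probability flow. A reweighting of it bounds the dissipation of every sampler from below, and the probability flow is always within a factor of two of that bound.

## Appendix A. Proof of Sharpness

This appendix records a standard fact about fine grids and then proves the two parts of Theorem 3.4.

### A.1 Fine grids

**Lemma A.1.** On a compact interval, suppose that $c(a,b)\ge c_0(b-a)^2$ with $c_0>0$. Suppose also that

$$c(a,b)=\tfrac12f(a)(b-a)^2+O\big((b-a)^3\big)$$

uniformly, with $f$ continuous. On the $N$-step quantile grid of a continuous positive probability density $\rho$,

$$N\sum_kc(r_k,r_{k+1})\to\frac12\int\frac f\rho .$$

Moreover, $N\inf_{\rm grids}\sum_kc(r_k,r_{k+1})\to\frac12(\int\sqrt f)^2$.

*Proof.* On the quantile grid, $N\Delta_k=1/\rho(r_k)+o(1)$ uniformly, so the first limit is a Riemann sum. Since $f\ge2c_0$, we may take $\rho\propto\sqrt f$, which gives the upper bound in the second limit.

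Conversely, any grid of total cost $O(1/N)$ has mesh $O(N^{-1/2})$. By Cauchy–Schwarz, its cost is at least

$$\frac{1-o(1)}2\sum_kf(r_k)\Delta_k^2\ge\frac{1-o(1)}{2N}\Big(\sum_k\sqrt{f(r_k)}\,\Delta_k\Big)^2.$$

The last sum tends to $\int\sqrt f$. ∎

### A.2 Proof of Theorem 3.4(i)

*One coordinate.* Fix a threshold $t>0$. Let $B\sim\mathrm{Bernoulli}(p)$ and $\ell=\log(1/p)$, and put $y=\sqrt{2\ell}\,(B-p)/t$. This variable is centered, and its variance $V_{p,t}=2\ell p(1-p)/t^2$ tends to zero as $p\to0$.

The MMSE of $B$ is $p\,\mathbb E[\Pr(B=0\mid x_r)\mid B=1]$. With $u=r/t$, Bayes' rule therefore gives

$$\frac{M_{p,t}(r)}{V_{p,t}}=\mathbb E\,\frac1{1-p+\exp\big((u^2-1)\ell+u\sqrt{2\ell}\,z\big)}.$$

By dominated convergence, as $p\to0$ this tends to $1$ for $r<t$ and to $0$ for $r>t$.

Along the flow of this coordinate, Cauchy–Schwarz and (2.3) give

$$\mathbb E[m_r(m_b-m_r)]\le V_{p,t}\;\chi\Big(\frac{M_{p,t}(r)}{V_{p,t}}\Big),\qquad \chi(v)=\sqrt{1-v}-(1-v).$$

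The function $\chi$ is continuous and nonnegative on $[0,1]$, and it vanishes at both ends. The second term of (2.5) is therefore at most

$$R\,V_{p,t}\int_0^R\chi\big(M_{p,t}/V_{p,t}\big)\,dr=o(V_{p,t}), \tag{A.1}$$

uniformly in $a$ and $b$. It is nonnegative by Theorem 3.2.

*Products.* Fix $\delta\in(0,1)$. Put $t_j=j\delta$, and take $J$ with $t_{J-1}>R$. Define

$$w_j=M(t_{j-1})-M(t_j)\quad(1\le j<J),\qquad w_J=M(t_{J-1}).$$

Let $\mu_{\delta,p}$ have $\lceil w_j/V_{p,t_j}\rceil$ independent coordinates of threshold $t_j$ for each $j$. Their total variance tends to $w_j$ as $p\to0$. For a product law the flow acts coordinatewise, so the MMSE and both terms of (2.5) add over coordinates.

By (A.1), the second term of (2.5) for $\mu_{\delta,p}$ tends uniformly to zero. The MMSE $M_{\delta,p}(r)$ tends to $M(t_{j-1})$ for $r\in(t_{j-1},t_j)$, and to $M(0)$ at $r=0$.

Since $M_{\delta,p}$ is monotone, we can compare it with its values at $0$ and at the midpoints of these intervals. This bounds $\limsup_{p\to0}\sup_{[0,R]}|M_{\delta,p}-M|$ by the modulus of continuity of $M$ on $[0,R+2]$ at scale $2\delta$.

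Choose $\delta_n\to0$ and then $p_n$ small enough. Since $M\ge M(R)>0$ on $[0,R]$, both uniform limits follow. Finally, $\mathcal D_N(\mu_n)$ lies between $Q_N(\mu_n)$ and the dissipation of the flow of $\mu_n$ on a grid optimal for $Q_N(\mu)$. Both tend to $Q_N(\mu)$. ∎

### A.3 Proof of Theorem 3.4(ii)

By the equality case of Theorem 3.2,

$$D_*(a,b)=\int_a^b\Big(r-a\sqrt{\frac{1+a^2}{1+r^2}}\Big)\frac{dr}{1+r^2}=\frac{1+2a^2}{2(1+a^2)^2}(b-a)^2+O\big((b-a)^3\big).$$

Apply Lemma A.1 to $D_*$ and to $\int_a^b(r-a)M\,dr$. Both are at least $\frac12M(R)(b-a)^2$. We obtain

$$\lim_{N\to\infty}\frac{\mathcal D_N}{Q_N}=\left(\int_0^R\frac{\sqrt{1+2r^2}}{1+r^2}\,dr\Big/\int_0^R\frac{dr}{\sqrt{1+r^2}}\right)^2.$$

As $R\to\infty$, the two integrals are $\sqrt2\log R+O(1)$ and $\log R+O(1)$. ∎

## Appendix B. Proofs for the Continuum Limit

Here $|y|\le B$ almost surely, and $C$ denotes constants depending on $\mu$ and $R$.

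### B.1 Regularity

For $r>0$, the function $\varphi_r=\Lambda_r/r$ has gradient $m$ and Hessian $r\Sigma$. It is therefore convex, and its gradient is $K$-Lipschitz with $K=RB^2$.

All derivatives of $m$ in $(x,r)$ grow at most polynomially in $x$, uniformly for $r\in[0,R]$. Hence $M$ is smooth on $[0,R]$. The flow is defined from $r=0$, with $X_0\sim\gamma$ and $|X_r|\le|X_0|+RB$.

Define

$$A(y;x,r)=\big(x+r\,m(x,r)\big)\cdot y-r|y|^2.$$

Along the flow, the $r$-derivative of the exponent in (2.1) is $A$ plus a term independent of $y$. Therefore

$$\frac{dm_r}{dr}=\partial_rm+(\nabla m)\,m=\operatorname{Cov}_{p_{x,r}}(y,A). \tag{B.1}$$

Since $|A|\le C(1+|X_0|)$ along the flow,

$$\mathbb E|m_b-m_r|^2\le C(b-r)^2. \tag{B.2}$$

### B.2 Proof of Theorem 4.1

Put $\Delta=b-a$. Inserting (B.2) in Lemma 2.2 and expanding $M$ at $a$ gives $D_{\rm flow}(a,b)=\frac12e(a)\Delta^2+O(\Delta^3)$.

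For the comparison with $D_*$ we may assume $a>0$. We may also assume $\Delta\le1/(2K)$, since larger steps are absorbed in $C$.

Take any coupling $(\xi,x)$, and let $\tilde x$ be the image of $\xi$ under the flow from $a$ to $b$. Then $x$ and $\tilde x$ both have law $P_b$. Write

$$u=m(x,b),\qquad\tilde u=m(\tilde x,b),\qquad q^2=\mathbb E|u-\tilde u|^2.$$

Along the flow started at $\xi$,

$$\xi=\tilde x-\Delta\tilde u+\epsilon,\qquad\epsilon=\int_a^b(m_b-m_r)\,dr,$$

and $\mathbb E|\epsilon|^2\le C\Delta^4$ by (B.2).

A convex function with $K$-Lipschitz gradient satisfies [19, Thm. 2.1.5]

$$\varphi_b(\tilde x)\ge\varphi_b(x)+u\cdot(\tilde x-x)+\frac{|u-\tilde u|^2}{2K}.$$

Taking expectations and using equality of the two laws,

$$\mathbb E[\tilde x\cdot(u-\tilde u)]=\mathbb E[u\cdot(\tilde x-x)]\le-\frac{q^2}{2K}.$$

Equality of laws also gives $\mathbb E[\tilde u\cdot(u-\tilde u)]=-q^2/2$. Consequently,

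$$\mathbb E[\xi\cdot(u-\tilde u)]\le-\Big(\frac1{2K}-\frac\Delta2\Big)q^2+q\sqrt{\mathbb E|\epsilon|^2}\le K\,\mathbb E|\epsilon|^2\le C\Delta^4.$$

By (2.4), the coupling $(\xi,x)$ improves on the flow by $a\,\mathbb E[\xi\cdot(u-\tilde u)]$. This proves the fourth-order bound.

Equation (4.2) follows from Lemma A.1, whose quadratic lower bound is supplied by Theorem 3.2. ∎

### B.3 Proof of Theorem 4.2

*Speed of the flow.* If $p^{(t)}\propto e^{tf}p$ with $f$ bounded, then

$$D_{\rm KL}(p^{(1)}\|p)=\int_0^1t\operatorname{Var}_{p^{(t)}}(f)\,dt.$$

Apply this along the flow, with $p=p_{X_r,r}$ and $f=\int_r^{r+\Delta}A(\cdot\,;X_s,s)\,ds$. The divergence divided by $\Delta^2$ tends to $\frac12\operatorname{Var}(A)$ and is bounded by $C(1+|X_0|)^2$. Dominated convergence and Theorem 4.1 give

$$\mathbb E_{x\sim P_r}\operatorname{Var}_{p_{x,r}}(A)=e(r).$$

Since $dr/d\tau=r/2$, the mean squared speed in $\tau$ is $r^2e/4=(2S-S')/4$.

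*General processes.* For an admissible process, the $r$-derivative of the exponent in (2.1) is $A+r\beta\cdot y$, up to a term independent of $y$. Thus

$$\mathcal A(X)=\mathbb E\int_a^b\frac r2\Big(\operatorname{Var}(A)+2r\,\beta\cdot\operatorname{Cov}(y,A)+r^2\beta^\top\Sigma\beta\Big)\,dr.$$

The first term depends only on the marginals. It equals

$$\frac14\int(2S-S')\,d\tau=F(a,b)-\frac14(S_b-S_a).$$

For the cross term, (B.1) shows that $r^2\operatorname{Cov}(y,A)=\nabla\Psi$, where

$$\Psi=r^2\Big(\partial_r\varphi_r+\frac12|\nabla\varphi_r|^2\Big).$$

On $[a,b]$, the function $\Psi$ and its derivatives grow at most polynomially in $x$. The chain rule therefore gives

$$\mathbb E\int_a^b\beta\cdot\nabla\Psi\,dr=\mathbb E\Psi(X_b,b)-\mathbb E\Psi(X_a,a)-\int_a^b\mathbb E\big[\partial_r\Psi+m\cdot\nabla\Psi\big]\,dr.$$

The right side depends only on the marginals. It vanishes for the probability flow, where $\beta=0$, so it vanishes for every admissible process. This proves (4.3).

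Finally, every posterior is equivalent to $\mu$. If $\mu$ lies in no affine hyperplane, then $\Sigma$ is everywhere positive definite, and a minimizer must have $\beta=0$ almost everywhere. ∎
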